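\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Law}{\operatorname{Law}}

\title{\textbf{Information, Filtering, and Smoothing for Sampled Channels\\ beyond Poissonization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A hidden input is read through a memoryless channel at a random finite set of times in a bounded interval. This set, the \emph{clock}, is independent of the input. For Poisson clocks and finite alphabets, Gorle and Weissman related information to filtering and smoothing under relative-entropy loss, allowing model mismatch under support and finiteness conditions. We remove these conditions: the integrated identities hold in $[0,\infty]$ for all standard Borel alphabets and all mismatched priors and channels. They also have an exact form for a fixed number of uniformly timed readings.

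\noindent We then characterize all pairs of clocks for which filtering with the first and smoothing with the second have equal loss for every input and channel. The second clock must have a martingale sampling rate, and the first must be given by an explicit formula. These conditions are also sufficient, even under mismatch. The solutions include critical Hawkes clocks on short horizons, which are not exchangeable.

\noindent Two rigidity theorems follow. For a family of clocks indexed by a budget, the filtering loss always equals the smoothing loss averaged over lower budgets if and only if the clocks are mixed binomial and related by thinning. For unbounded budgets this means Poisson sampling at a random rate. On a finite output alphabet, logarithmic loss is the only nontrivial Bayes loss, up to scale and affine terms, that admits such an identity for nontrivial clocks.
\end{abstract}

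\tableofcontents

\section{Introduction}

Suppose a hidden process is read through a noisy channel at random times in $(0,T)$. We can estimate the current output distribution from earlier readings (filtering) or from all readings (smoothing). Let $\cC$ and $\cS$ be the corresponding expected KL losses, integrated over time. Let $\cJ$ be the mutual information between input and record, plus the relative entropy between the true and assumed laws of the record. For a Poisson clock $\Pi_\gamma$ of rate $\gamma$, Gorle and Weissman \cite[Theorem~10.2]{GW} prove
\begin{equation}\label{eq:GW}
\cJ(\Pi_\gamma)=\gamma\,\cC(\Pi_\gamma)=\int_0^\gamma\cS(\Pi_\alpha)\,d\alpha .
\end{equation}
They assume finite alphabets, finite relative entropy between the true and assumed path laws, and finite channel discrepancy. For a constant input and a correct model, \eqref{eq:GW} is their basic identity: the derivative of mutual information is the minimum KL prediction risk \cite[Theorem~3.1]{GW}.

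This raises three questions: i) which of the hypotheses are needed, ii) which sampling laws other than Poisson give an exact relation between filtering and smoothing, and iii) which other losses do? We answer all three for finite clocks independent of the input. Write $L_\Phi(f)=\E\prod_{x\in\Phi}(1-f(x))$. Our central result is that $\cC(\Phi)=\cS(\Psi)$ holds for every model exactly when
\[
\int_0^T f(t)\,L_\Phi(f\ind_{(0,t)})\,dt=L_\Psi(f)\int_0^T f(t)\,dt
\qquad\text{for all Borel } f:(0,T)\to[0,1].
\]
This equation involves only the two clocks, and we solve it without moment assumptions. Logarithms are natural throughout.

\subsection{Main results and scope}

We first prove \eqref{eq:GW} in $[0,\infty]$ for arbitrary standard Borel alphabets, priors, and channels. It follows by averaging an identity for exactly $n$ readings. The differential form holds below a critical rate, which is infinite under the hypotheses of \cite{GW} but can be finite in general (Section~\ref{sec:identities}).

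The main theorem describes all pairs of clocks with $\cC(\Phi)=\cS(\Psi)$. Given its past, $\Psi$ must spread its expected future readings uniformly over the remaining time; equivalently, its rate is a martingale. The law of $\Phi$ is then prescribed by a formula. Equality for a single hidden bit, read without noise and with no mismatch, already forces equality for all models (Section~\ref{sec:pairs}). A self-exciting clock gives a solution that is not a mixture of uniform samples (Section~\ref{sec:hawkes}).

Next we consider an arbitrary measurable family $(\Phi_\gamma)$, with no assumed relation between different budgets. The averaging relation $\cC(\Phi_\gamma)=\gamma^{-1}\int_0^\gamma\cS(\Phi_\alpha)\,d\alpha$ holds for all models if and only if each clock is a random number of independent uniform times and lower budgets arise by thinning (Section~\ref{sec:families}). Finally, on a finite alphabet, no essentially different Bayes loss satisfies a filtering--smoothing identity for any nontrivial pair of clocks (Section~\ref{sec:loss}).

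In all results the clock has distinct times, is independent of the input and the channel noise, and has the same law in the true and assumed models. Feedback is not considered.

\subsection{Relation to prior work}

The averaging relation was discovered for Gaussian noise in \cite{GSV05} and extended to mismatch in \cite{W10}. Poisson-channel versions appear in \cite{GSV08} and, with mismatch and intensities bounded between positive constants, in \cite{AW}. Those channels allow the total arrival rate to depend on the input, which our model does not. Derivative formulas for L\'evy channels \cite{JVW17} and causal formulas for semimartingale channels \cite{JVW18} enlarge the class of noise models under integrability conditions. The closest work is \cite{GW}, from which we take the sampling model, the losses, and the idea of adding one uniformly timed reading. We are not aware of an earlier classification of sampling laws for this relation.

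The fixed-count identity applies the chain rule in two orders. This is the mechanism of the area theorems of coding theory \cite{AKB,MMRU} and of Owen's formula for the Shapley value \cite{Owen}. Our main contribution is the classification in Sections~\ref{sec:pairs}--\ref{sec:loss}.

Martingale prediction rules are a classical theme in exchangeability \cite{K82,K88}. Our rate condition is a continuous-time analogue of conditional identity in distribution \cite{BPR}, which is also weaker than exchangeability. Identifying a simple point process from its void probabilities goes back to R\'enyi \cite{Renyi}. The last step of Theorem~\ref{thm:family}, from consistency under thinning to a random Poisson rate, is a case of Mecke's theorem \cite{Mecke}.

Logarithmic loss was characterized through a data-processing axiom in \cite{JCVW}. We instead reduce our problem to the fundamental equation of information and use Lee's solution of it \cite{Lee}.

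\section{Sampled-channel model}\label{sec:model}

Fix $T>0$. Let $\Omega$ be the space of finite subsets of $(0,T)$, with the Borel structure of a disjoint union of ordered simplices. For $\omega\in\Omega$ write
\[
\omega_{<t}=\omega\cap(0,t),\qquad \omega+t=\omega\cup\{t\},\qquad \omega(A)=\#(\omega\cap A).
\]
Lebesgue measure is $|A|$. We abbreviate $f_{<t}=f\ind_{(0,t)}$ and $\int f=\int_0^Tf(t)\,dt$.

A \emph{model} consists of standard Borel spaces $\X,\Z$, true and nominal priors $P,Q$ on $\X$, and true and nominal probability kernels $W_{x,t},\widetilde W_{x,t}$ from $\X\times(0,T)$ to $\Z$. It is \emph{matched} if $Q=P$ and $\widetilde W=W$. In the continuous-time model of \cite{GW}, $x$ is a path and $W_{x,t}=M(\cdot|x_t)$. In their static model, $T=1$ and the kernels do not depend on $t$.

Given $X=x$, the readings $Z_\omega=(Z_t)_{t\in\omega}$ have law $W_{x,\omega}=\bigotimes_{t\in\omega}W_{x,t}$. Let $P_\omega,Q_\omega$ be the true and nominal marginal laws of $Z_\omega$. Fix any version $Q(dx|\omega,z)$ of the nominal posterior that is jointly measurable in $(\omega,z)$. Such versions exist for kernels on standard Borel spaces \cite[Theorem~1.25]{K17}. Our results hold for every such choice, even when true records have zero nominal probability. Define
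\begin{align*}
\widehat W_{t,\omega,z}&=\int\widetilde W_{x,t}\,Q(dx|\omega,z),\\
r(t,\omega)&=\E\,D\big(W_{X,t}\,\|\,\widehat W_{t,\omega,Z_\omega}\big),\\
G(\omega)&=\int D(W_{x,\omega}\|Q_\omega)\,P(dx)=I(X;Z_\omega)+D(P_\omega\|Q_\omega).
\end{align*}
Expectations are under the true model. Both $r$ and $G$ are measurable, with values in $[0,\infty]$.

A \emph{clock} $\Phi$ is a random element of $\Omega$, independent of the input and the channel noise. Its record is $Y_\Phi=(\Phi,Z_\Phi)$. By independence, the posterior given a record does not involve the law of the clock. The filtering and smoothing losses are therefore
\[
\cC(\Phi)=\int_0^T\E\,r(t,\Phi_{<t})\,dt,\qquad
\cS(\Phi)=\int_0^T\E\,r(t,\Phi)\,dt,
\]
and the information quantity is
\[
\cJ(\Phi)=\E\,G(\Phi)=I(X;Y_\Phi)+D(P_{Y_\Phi}\|Q_{Y_\Phi}).
\]

\begin{lemma}[One more reading]\label{lem:chain}
We have $G(\varnothing)=0$ and, for $t\notin\omega$,
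\begin{equation}\label{eq:chain}
G(\omega+t)=G(\omega)+r(t,\omega)\quad\text{in }[0,\infty].
\end{equation}
\end{lemma}

\begin{proof}
The law $Q_{\omega+t}$ is $Q_\omega$ followed by the kernel $z\mapsto\widehat W_{t,\omega,z}$. The law $W_{x,\omega+t}$ is $W_{x,\omega}$ followed by an independent draw from $W_{x,t}$. Apply the chain rule for relative entropy, which is valid with infinite values, and integrate over $P$. If $W_{x,\omega}\not\ll Q_\omega$, both sides of that chain rule are infinite for every posterior version.
\end{proof}

For Borel $f:(0,T)\to[0,1]$, put
\[
\pi_f(\omega)=\prod_{x\in\omega}(1-f(x)),\qquad L_\Phi(f)=\E\,\pi_f(\Phi).
\]
Let $\cB$ be the class of finite unions of intervals $[a,b)\subseteq[0,T)$, including the empty set.

\begin{lemma}[Void events]\label{lem:void}
Two finite measures on $\Omega$ that agree on $\{\omega:\omega\cap B=\varnothing\}$ for all $B\in\cB$ are equal.
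\end{lemma}

\begin{proof}
These events include $\Omega$ and are closed under intersection. The count $\omega([a,b))$ is the limit of the number of occupied cells in finer and finer uniform partitions of $[a,b)$. Hence the events generate the Borel sets, and the $\pi$--$\lambda$ theorem applies.
\end{proof}

In particular, $L_\Phi$ determines the law of $\Phi$. By bounded convergence, strictly positive $f$ suffice.

For $B\in\cB$, the \emph{one-bit model} on $B$ is the matched model in which $X_t=\xi\ind_B(t)$, for a fair bit $\xi$, is read through the noiseless binary channel. It belongs to the class studied in \cite{GW}, and
\begin{equation}\label{eq:onebit}
r(t,\omega)=(\log2)\,\ind_B(t)\,\ind\{\omega\cap B=\varnothing\}.
\end{equation}

Finally, let $\Theta_n$ be the clock of $n$ independent uniform times. A clock is \emph{mixed binomial} if it has the law of $\Theta_N$ for an independent count $N$. Equivalently,
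\[
L_\Phi(f)=\E\Big(1-\frac1T\int f\Big)^{N}.
\]
The \emph{thinning} $\Phi^{(p)}$ keeps each point independently with probability $p$, so $L_{\Phi^{(p)}}(f)=L_\Phi(pf)$.

\section{Identities without support or finiteness conditions}\label{sec:identities}

\begin{theorem}[Fixed-count and Poisson identities]\label{thm:identities}
For every model, the following hold in $[0,\infty]$. For each $n\ge0$,
\begin{equation}\label{eq:fixed}
\boxed{\ \frac{T}{n+1}\,\cJ(\Theta_{n+1})=\cC(\Theta_n)=\frac1{n+1}\sum_{j=0}^n\cS(\Theta_j).\ }
\end{equation}
Every mixed binomial clock satisfies
\begin{equation}\label{eq:thin}
\cC(\Phi)=\int_0^1\cS(\Phi^{(p)})\,dp,
\end{equation}
and \eqref{eq:GW} holds for every $\gamma>0$.

Let $\gamma_c=\sup\{\gamma\ge0:\cJ(\Pi_\gamma)<\infty\}$. On $[0,\gamma_c)$ the function $\cJ(\Pi_\gamma)$ is real analytic and
\begin{equation}\label{eq:derivative}
\frac d{d\gamma}\cJ(\Pi_\gamma)=\cS(\Pi_\gamma).
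\end{equation}
In a matched model, $\gamma_c=\infty$ if $\cS(\Theta_0)<\infty$, and $\gamma_c=0$ otherwise.
\end{theorem}

\begin{proof}
Put $g_n=\cJ(\Theta_n)$ and $s_n=\cS(\Theta_n)/T$. Let $U_0,\dots,U_n$ be independent uniform times. Adding them in index order in \eqref{eq:chain} gives
\[
g_{n+1}=s_0+\dots+s_n.
\]
Adding them in chronological order gives
\[
g_{n+1}=\sum_{i=0}^n\E\,r\big(U_i,\{U_j:U_j<U_i\}\big)=\frac{n+1}T\,\cC(\Theta_n).
\]
This proves \eqref{eq:fixed}. Since $\int_0^1\binom njp^j(1-p)^{n-j}\,dp=1/(n+1)$, averaging over $n$ proves \eqref{eq:thin}.

Let $N_\gamma$ be Poisson with mean $\gamma T$. The identity $(n+1)\Pp(N_\gamma=n+1)=\gamma T\,\Pp(N_\gamma=n)$ turns the first equality of \eqref{eq:fixed} into $\cJ(\Pi_\gamma)=\gamma\cC(\Pi_\gamma)$. Equation~\eqref{eq:thin} with $\Phi=\Pi_\gamma$ gives the second equality of \eqref{eq:GW}. Only nonnegative terms have been rearranged.

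The series $\sum_n g_nz^n/n!$ converges for $|z|<\gamma_cT$. So does $\sum_n s_nz^n/n!$, because $0\le s_n\le g_{n+1}$. Thus $\cJ(\Pi_\gamma)$ and $\cS(\Pi_\gamma)$ are analytic on $[0,\gamma_c)$, and \eqref{eq:derivative} follows from \eqref{eq:GW}.

In a matched model, conditional independence gives, for $t\notin\omega$,
\[
r(t,\omega)=I(X;Z_t|Z_\omega)\le I(X;Z_t)=r(t,\varnothing).
\]
Hence $s_0\le g_n\le ns_0$ for $n\ge1$, which proves the last claim.
\end{proof}

Under the hypotheses of \cite{GW}, the sequence $g_n$ grows at most linearly, as shown there. Thus $\gamma_c=\infty$, and the identities of their Theorems~3.1, 4.3, 9.1, and 10.2 are recovered. Theorem~\ref{thm:identities} also covers mutually singular path laws. For instance, if $\Z$ is finite and all nominal channel entries are at least $\delta>0$, then $r\le\log(1/\delta)$ and $\gamma_c=\infty$ for any two priors.

\begin{remark}[Output relative entropy]\label{rem:output}
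Equation~\eqref{eq:chain} also holds when $G(\omega)$ is replaced by $D(P_\omega\|Q_\omega)$ and $r$ by the expected divergence between the true and nominal predictors. Equations \eqref{eq:GW}, \eqref{eq:fixed}, and \eqref{eq:thin} use nothing else. They therefore represent output relative entropy even when mutual information is infinite and cannot be subtracted.
\end{remark}

\section{Filtering and smoothing under general clocks}\label{sec:pairs}

We say that $\Psi$ has a \emph{martingale rate} if, for every $s\in(0,T)$, there is a finite random variable $\lambda_s\ge0$, measurable with respect to $\Psi_{<s}$, such that
\begin{equation}\label{eq:rate}
\E[\Psi(A)\,|\,\Psi_{<s}]=|A|\,\lambda_s\qquad\text{for all Borel }A\subseteq[s,T).
\end{equation}
The tower property gives $\E[\lambda_u|\Psi_{<s}]=\lambda_s$ for $s<u<T$, which explains the name. All variables here are nonnegative, and we do not require integrability.

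\begin{theorem}[All filtering--smoothing pairs]\label{thm:pairs}
For any clocks $\Phi$ and $\Psi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC(\Phi)=\cS(\Psi)$ for every one-bit model.
\item[(b)] $\cC(\Phi)=\cS(\Psi)$ in $[0,\infty]$ for every model, matched or not.
\item[(c)] For every Borel $f:(0,T)\to[0,1]$,
\begin{equation}\label{eq:clock}
\boxed{\ \int_0^Tf(t)\,L_\Phi(f_{<t})\,dt=L_\Psi(f)\int f.\ }
\end{equation}
\item[(d)] $\Psi$ has a martingale rate $\lambda$, and
\begin{equation}\label{eq:partner}
\boxed{\ L_\Phi(h)=L_\Psi(h)-\E[\pi_h(\Psi)\lambda_s]\int h\ }
\end{equation}
for every $s\in(0,T)$ and every Borel $h:(0,T)\to[0,1]$ that vanishes on $[s,T)$ and has $\int h>0$.
\end{enumerate}
\end{theorem}

We call such a pair $(\Phi,\Psi)$ \emph{dual}. By \eqref{eq:clock}, \eqref{eq:partner}, and Lemma~\ref{lem:void}, each member of a dual pair determines the law of the other.

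\begin{proof}
Let $U$ be uniform on $(0,T)$ and independent of the clocks, so that almost surely it belongs to neither. Write $\Delta F(t,\omega)=F(\omega+t)-F(\omega)$. We show that (a), (b), and (c) are each equivalent to the balance condition
\begin{equation}\label{eq:balance}
\E\,\Delta F(U,\Phi_{<U})=\E\,\Delta F(U,\Psi)\qquad\text{for all bounded measurable }F.
\end{equation}

\emph{Conditions (a) and (c).} For $t\notin\omega$ we have $\Delta\pi_f(t,\omega)=-f(t)\pi_f(\omega)$. Thus \eqref{eq:balance} for $F=\pi_f$ is \eqref{eq:clock}. By \eqref{eq:onebit}, condition (a) is the special case $f=\ind_B$, $B\in\cB$. That special case says that the finite measures
\[
\Law(\Phi_{<U}+U)+\Law(\Psi)\qquad\text{and}\qquad\Law(\Psi+U)+\Law(\Phi_{<U})
\]
agree on all void events. By Lemma~\ref{lem:void} they are equal, which is \eqref{eq:balance}. So (a), (c), and \eqref{eq:balance} are equivalent.

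\emph{Condition (b).} Clearly (b) implies (a). Assume \eqref{eq:balance}, fix a model, and let $E=\{\omega:G(\omega)=\infty\}$. Take $F=\min(G,c)$. By \eqref{eq:chain},
\[
\Delta F(t,\omega)=\min\{r(t,\omega),(c-G(\omega))_+\}\quad\text{for }\omega\notin E,
\]
and $\Delta F=0$ for $\omega\in E$. Monotone convergence as $c\to\infty$ gives
\begin{equation}\label{eq:finitepart}
\E[r(U,\Phi_{<U});\,\Phi_{<U}\notin E]=\E[r(U,\Psi);\,\Psi\notin E].
\end{equation}

It remains to handle $E$. The increment $\Delta\ind_E(t,\omega)$ is the indicator of the event $\{\omega\notin E,\ r(t,\omega)=\infty\}$. By \eqref{eq:balance}, this event has the same probability $\delta$ under $(U,\Phi_{<U})$ and under $(U,\Psi)$. If $\delta>0$, both losses are infinite and we are done.

Suppose $\delta=0$. Then adding $U$ almost surely does not change $\ind_E$ in either experiment. Applying \eqref{eq:balance} to $F=\ind_E\pi_f$ yields
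\begin{equation}\label{eq:infinitepart}
\E[f(U)\pi_f(\Phi_{<U});\,\Phi_{<U}\in E]=\E[f(U)\pi_f(\Psi);\,\Psi\in E].
\end{equation}
Take $f=\ind_{(0,s)}$. The product on the left can be nonzero only if $U<s$ and $\Phi_{<U}=\varnothing$. Since $\varnothing\notin E$, the left side vanishes. Hence $\Pp(\Psi\in E,\ \Psi_{<s}=\varnothing)=0$, and letting $s\downarrow0$ gives $\Pp(\Psi\in E)=0$. Now $f\equiv1/2$ in \eqref{eq:infinitepart} gives $\Pp(\Phi_{<U}\in E)=0$. Therefore \eqref{eq:finitepart}, multiplied by $T$, is $\cC(\Phi)=\cS(\Psi)$.

\emph{Condition (d).} Appendix~\ref{app:martingale} proves that (c) and (d) are equivalent.
\end{proof}

The proof of (b) uses only \eqref{eq:chain}. Dual pairs therefore also equate the predictive disagreements of Remark~\ref{rem:output}.

\begin{remark}[Both parts of (d) are needed]
A Poisson clock $\Psi=\Pi_\gamma$ has the constant martingale rate $\gamma$. For $h=\ind_{(0,s)}$, the right side of \eqref{eq:partner} is $(1-\gamma s)e^{-\gamma s}$. If $\gamma T>1$, this is negative for some $s<T$, so no dual $\Phi$ exists. In the Poisson identity \eqref{eq:GW}, the smoothing clock is instead a mixture over rates.
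\end{remark}

\section{Averaging over sampling budgets}\label{sec:families}

The relation \eqref{eq:GW} uses one family of clocks for both filtering and smoothing. We now find every family with this property.

\begin{theorem}[All averaging families]\label{thm:family}
Let $0<\Gamma\le\infty$, and let $(\Phi_\gamma)_{0<\gamma<\Gamma}$ be clocks whose laws depend measurably on $\gamma$. Consider the relation
\begin{equation}\label{eq:average}
\boxed{\ \cC(\Phi_\gamma)=\frac1\gamma\int_0^\gamma\cS(\Phi_\alpha)\,d\alpha\qquad\text{for all }\gamma\in(0,\Gamma).\ }
\end{equation}
The following are equivalent.
\begin{enumerate}
\item[(i)] Equation~\eqref{eq:average} holds for every one-bit model.
\item[(ii)] Equation~\eqref{eq:average} holds for every model.
\item[(iii)] Each $\Phi_\gamma$ is mixed binomial, and $\Phi_\alpha$ has the law of $\Phi_\gamma^{(\alpha/\gamma)}$ whenever $\alpha<\gamma$.
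\end{enumerate}
If $\Gamma=\infty$, these conditions hold if and only if there is a finite random variable $\Lambda\ge0$ such that each $\Phi_\gamma$ is distributed as a Poisson clock with random rate $\gamma\Lambda$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:thin} shows that (iii) implies (ii), and (ii) contains (i). Poisson clocks with rates $\gamma\Lambda$ satisfy (iii).

Assume (i). Let $V$ be uniform on $(0,1)$, and let $\Phi_{\gamma V}$ denote the corresponding mixture of clocks. Then $(\Phi_\gamma,\Phi_{\gamma V})$ satisfies Theorem~\ref{thm:pairs}(a). Writing $L_\gamma=L_{\Phi_\gamma}$, we obtain
\begin{equation}\label{eq:familyclock}
\int_0^Tf(t)L_\gamma(f_{<t})\,dt=\Big(\int f\Big)\frac1\gamma\int_0^\gamma L_\alpha(f)\,d\alpha
\end{equation}
for all $\gamma$ and all Borel $f:(0,T)\to[0,1]$. After a change of time, \eqref{eq:familyclock} becomes a transport equation that lets us trade budget for horizon. Analytic continuation then shows that $L_\gamma(f)$ depends only on $\int f$. Appendix~\ref{app:family} carries out these steps and proves (iii) and the representation for $\Gamma=\infty$.
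\end{proof}

\begin{corollary}[A single clock]\label{cor:single}
A clock satisfies \eqref{eq:thin} for every one-bit model if and only if it is mixed binomial.
\end{corollary}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:identities}. Conversely, the hypothesis makes $(\Phi,\Phi^{(V)})$ dual. Substituting $\gamma f$ into \eqref{eq:clock} shows that $(\Phi^{(\gamma)},\Phi^{(\gamma V)})$ is dual for each $\gamma\in(0,1)$. Theorem~\ref{thm:family} with $\Gamma=1$ now shows that $L_\Phi(\gamma f)$ depends on $f$ only through $\int f$. Letting $\gamma\uparrow1$ and comparing with a constant $f$ gives $L_\Phi(f)=\E(1-T^{-1}\int f)^{\#\Phi}$.
\end{proof}

\begin{remark}[The information identity is more restrictive]\label{rem:poisson}
Suppose $\cJ(\Phi_\gamma)=\int_0^\gamma\cS(\Phi_\alpha)\,d\alpha$ for all $\gamma$ and all one-bit models. Then $v(\gamma)=\Pp(\Phi_\gamma\cap B=\varnothing)$ satisfies $1-v(\gamma)=|B|\int_0^\gamma v(\alpha)\,d\alpha$. Hence $v(\gamma)=e^{-\gamma|B|}$, and $\Phi_\gamma$ is Poisson with rate $\gamma$ by Lemma~\ref{lem:void}. So the averaging relation holds for strictly more families than the information identity from which it is usually derived.
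\end{remark}

\section{Uniqueness of logarithmic loss}\label{sec:loss}

Let $\Z$ be finite. A loss $\ell(z,a)$ enters Bayes risks only through its concave envelope $H(q)=\inf_a\sum_zq(z)\ell(z,a)$. For any finite concave function $H$ on the probability simplex, define the excess risk in a matched model by
\[
r_H(t,\omega)=\E\,H(\widehat W_{t,\omega,Z_\omega})-\E\,H(W_{X,t}).
\]
Define $\cC_H$ and $\cS_H$ by using $r_H$ in place of $r$. Shannon entropy gives $r_H=r$. Adding an affine function to $H$ changes nothing, and an affine $H$ gives zero risk.

\begin{theorem}[Joint characterization of clocks and loss]\label{thm:loss}
Let $H$ be finite, concave, and not affine, and let $\Phi,\Psi$ be clocks with $\Pp(\Psi\ne\varnothing)>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cC_H(\Phi)=\cS_H(\Psi)$ for every $\Z$-valued step process with finitely many deterministic jump times, read without noise.
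\item[(ii)] The pair $(\Phi,\Psi)$ is dual, and $H$ is a positive multiple of Shannon entropy plus an affine function.
\end{enumerate}
\end{theorem}

We use the following theorem of Lee \cite{Lee}; see also \cite[Chapter~3]{AD}. Suppose $\phi:[0,1]\to\mathbb R$ is Lebesgue measurable, $\phi(0)=\phi(1)=0$, and
\begin{equation}\label{eq:fundamental}
\phi(x)+(1-x)\,\phi\Big(\frac y{1-x}\Big)=\phi(y)+(1-y)\,\phi\Big(\frac x{1-y}\Big)
\end{equation}
whenever $x,y\in[0,1)$ and $x+y\le1$. Then $\phi$ is a constant multiple of the binary entropy function $h_2$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Theorem~\ref{thm:pairs} shows that (ii) implies (i). Assume (i). Subtract an affine function so that $H$ vanishes at point masses. Then $H\ge0$, and $H(q_0)>0$ for some $q_0$.

Let the process equal $\xi\sim q_0$ on $B\in\cB$ and a fixed symbol elsewhere. Its risk is \eqref{eq:onebit} with $H(q_0)$ in place of $\log2$. Thus Theorem~\ref{thm:pairs}(a) holds and the pair is dual.

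For $\Z$-valued variables $\xi,\eta$, write $H(\xi)$ for $H$ evaluated at the law of $\xi$. Write $H(\xi|\eta)$ for the mean of $H$ at the conditional law, and put $i(\xi|\eta)=H(\xi)-H(\xi|\eta)$. Let the process equal $\xi$ before time $b$ and $\eta$ from time $b$ on, and set $B_1=[0,b)$, $B_2=[b,T)$. For $t\in B_1$,
\[
r_H(t,\omega)=\ind\{\omega\cap B_1=\varnothing\}\Big[H(\xi)-\ind\{\omega\cap B_2\ne\varnothing\}\,i(\xi|\eta)\Big].
\]
For $t\in B_2$ the same formula holds with the two blocks and the two variables interchanged.

The coefficients of $H(\xi)$ and $H(\eta)$ in $\cC_H(\Phi)$ and $\cS_H(\Psi)$ agree, by \eqref{eq:clock} with $f=\ind_{B_1}$ and $f=\ind_{B_2}$. The term $i(\xi|\eta)$ does not occur in the filtering loss. Hence (i) reduces to
\[
\alpha\,i(\xi|\eta)=\beta\,i(\eta|\xi),\qquad \alpha=b\,\Pp(\Psi_{<b}=\varnothing,\ \Psi\ne\varnothing),
\]
where $\beta$ depends only on $b$ and the clocks. Choose $b$ small enough that $\alpha>0$. Taking $\xi=\eta\sim q_0$ shows that $\beta=\alpha$. Consequently, for every joint law,
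\begin{equation}\label{eq:symmetric}
H(\xi)+H(\eta|\xi)=H(\eta)+H(\xi|\eta).
\end{equation}

Fix distinct symbols $z_1,z_2$ and let $\phi(x)=H(x\delta_{z_1}+(1-x)\delta_{z_2})$. Give the pairs $(z_1,z_2)$, $(z_2,z_1)$, $(z_2,z_2)$ probabilities $x$, $y$, $1-x-y$. Then \eqref{eq:symmetric} is \eqref{eq:fundamental}. Since $\phi$ is concave, it is measurable, so $\phi=c\,h_2$.

Finally, let $\eta\sim q$ and $0<q(z)<1$. Set $\xi=z_1$ if $\eta=z$, and $\xi=z_2$ otherwise. Equation~\eqref{eq:symmetric} gives
\[
H(q)=c\,h_2(q(z))+(1-q(z))\,H\big(q(\,\cdot\,|\,\eta\ne z)\big).
\]
Induction on the size of the support shows that $H$ is $c$ times Shannon entropy. We have $c>0$ because $H(q_0)>0$.
\end{proof}

\section{Overview of results}

Each identity in the table is required to hold for every model, with KL loss and clocks as defined in Section~\ref{sec:model}. The right column lists all solutions.

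\begin{center}
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.37\textwidth}>{\raggedright\arraybackslash}p{0.55\textwidth}}
\toprule
\textbf{Identity} & \textbf{Clocks for which it holds}\\
\midrule
$\cC(\Phi)=\cS(\Psi)$ & $\Psi$ has a martingale rate and $\Phi$ obeys \eqref{eq:partner} (Theorem~\ref{thm:pairs}).\\
$\cC(\Phi)=\int_0^1\cS(\Phi^{(p)})\,dp$ & Mixed binomial (Corollary~\ref{cor:single}).\\
$\gamma\cC(\Phi_\gamma)=\int_0^\gamma\cS(\Phi_\alpha)\,d\alpha$, all $\gamma>0$ & Poisson with random rate $\gamma\Lambda$ (Theorem~\ref{thm:family}).\\
$\cJ(\Phi_\gamma)=\int_0^\gamma\cS(\Phi_\alpha)\,d\alpha$, all $\gamma>0$ & Poisson with rate $\gamma$ (Theorem~\ref{thm:identities}, Remark~\ref{rem:poisson}).\\
\bottomrule
\end{tabular}
\end{center}

\section{Examples}

\subsection{A critical Hawkes clock}\label{sec:hawkes}

For $\mu,\kappa>0$, define
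\[
\lambda_t(\omega)=\mu e^{-\kappa t}+\kappa\sum_{x\in\omega_{<t}}e^{-\kappa(t-x)}.
\]
Let $\Psi$ be the point process on $(0,T)$ with stochastic intensity $\lambda_t(\Psi)$. This is a Hawkes process \cite{Hawkes} whose excitation kernel has total mass one. Let $d\omega$ be Lebesgue measure on increasing tuples, with unit mass at $\varnothing$. The density of $\Psi$ is \cite[Section~7.2]{DVJ}
\[
j(\omega)=\prod_{x\in\omega}\lambda_x(\omega)\,\exp\Big(-\int_0^T\lambda_t(\omega)\,dt\Big).
\]

\begin{proposition}[A non-exchangeable dual pair]
Suppose $\kappa T\le1$ and $\mu T\le e^{\kappa T}$. Then
\[
j^*(\omega)=j(\omega)\big(1-T\lambda_T(\omega)\big)+\sum_{x\in\omega}j(\omega\setminus\{x\})\,\lambda_T(\omega\setminus\{x\})
\]
is the density of a clock $\Phi$, and $\cC(\Phi)=\cS(\Psi)$ for every model. Neither clock is mixed binomial.
\end{proposition}

\begin{proof}
Since $\lambda_t\le\mu+\kappa\,\#\Psi_{<t}$, comparison with a linear birth process gives $\E\,\#\Psi<\infty$. Also
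\[
\lambda_t=\mu+\kappa\Big(\#\Psi_{<t}-\int_0^t\lambda_u\,du\Big),
\]
so $\lambda$ is a martingale on $[0,T]$. For $A\subseteq[s,T)$ it follows that $\E[\Psi(A)|\Psi_{<s}]=\int_A\E[\lambda_u|\Psi_{<s}]\,du=|A|\lambda_s$. This is \eqref{eq:rate}.

For bounded $F$, integrating out the distinguished point in the sum gives
\[
\int F(\omega)j^*(\omega)\,d\omega=\E\Big[F(\Psi)+\lambda_T\int_0^T\Delta F(t,\Psi)\,dt\Big].
\]
Taking $F=1$ shows that $j^*$ has total mass one. Taking $F=\pi_h$ gives \eqref{eq:partner}, because $\E[\pi_h(\Psi)\lambda_T]=\E[\pi_h(\Psi)\lambda_s]$ when $h$ vanishes on $[s,T)$.

We must check that $j^*\ge0$. For $\omega=\{x_1<\dots<x_n\}$, put
\[
R=e^{\kappa T},\qquad w_i=e^{\kappa x_i},\qquad A_i=\mu/\kappa+w_1+\dots+w_i.
\]
Then $\lambda_{x_i}(\omega)=\kappa A_{i-1}/w_i$ and $\lambda_T(\omega)=\kappa A_n/R$. Deleting $x_i$ subtracts $w_i$ from each later $A_l$ and increases the exponential factor in $j$. Hence
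\[
\frac{j(\omega\setminus\{x_i\})\,\lambda_T(\omega\setminus\{x_i\})}{j(\omega)}
\ge\frac{w_i}{\kappa A_{i-1}}\cdot\frac{\kappa(A_n-w_i)}R\prod_{l=i+1}^n\frac{A_{l-1}-w_i}{A_{l-1}}
=\frac{w_i}R\prod_{l=i}^n\frac{A_l-w_i}{A_{l-1}}.
\]
Every factor in the last product is at least one, since $w_l\ge w_i$ for $l\ge i$. Summing over $i$ gives
\[
\frac{j^*(\omega)}{j(\omega)}\ge1-\frac{\kappa TA_n}R+\frac{A_n-A_0}R
=1-\frac{\mu T}R+(1-\kappa T)\frac{A_n-A_0}R\ge0.
\]
Theorem~\ref{thm:pairs} now gives the equality of losses.

A mixed binomial density is constant on singletons, whereas
\[
\frac d{dx}\log j(\{x\})=-\kappa+\kappa e^{-\kappa(T-x)}<0.
\]
So $\Psi$ is not mixed binomial. If $\Phi$ were, \eqref{eq:thin} and uniqueness of the dual clock would make $\Psi$ a uniform mixture of thinnings of $\Phi$, and hence mixed binomial.
\end{proof}

\subsection{Periodic sampling with a random phase}

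Let $T=2k$ for an integer $k\ge1$, and let $\Phi=\{V,V+1,\dots,V+2k-1\}$ with $V$ uniform on $(0,1)$. This clock has constant mean intensity. Take the one-bit model on
\[
B=\bigcup_{i=0}^{k-1}\big[i,i+\tfrac12\big)\ \cup\ \bigcup_{i=k}^{2k-1}\big[i+\tfrac12,i+1\big).
\]
Here $|B|=k$ and $\Phi(B)=k$, so
\[
\int_0^1\cS(\Phi^{(p)})\,dp=k\log2\int_0^1(1-p)^k\,dp<\log2.
\]
If $V>1/2$, no reading falls in $B$ before time $k$. Thus $\cC(\Phi)\ge(k/4)\log2$. For periodic sampling, \eqref{eq:thin} therefore fails by a factor that grows without bound with the horizon.

\subsection{A finite critical budget}

Take $T=1$ and a static input $K\ge2$ with $\Pp(K=k)=2^{1-k}$. Each reading reports $K$ and an independent uniform symbol from $\{1,\dots,K\}$. The nominal model has the same law for $K$. Given $K=k$, it uses the true channel row with probability $\delta_k=\exp(-(2k)^k)$. Otherwise it omits one uniformly chosen symbol, once for the whole record, and samples uniformly from the rest.

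Given $K=k$, a record of $n\ge1$ readings with $d$ distinct symbols has true conditional probability $k^{-n}$. Its nominal marginal probability is
\[
2^{1-k}\Big[\delta_kk^{-n}+(1-\delta_k)\frac{k-d}k(k-1)^{-n}\Big].
\]
If $d=k$, the log ratio is $(k-1)\log2+(2k)^k$. If $d<k$, it lies between $-n\log2$ and $(k-1)\log2+\log(2k)$, and both bounds are integrable. Given $K=k$, the event $d=k$ has probability $(1-e^{-\gamma/k})^k$. Hence $\cJ(\Pi_\gamma)$ is finite exactly when
\[
\sum_{k\ge2}\big[k(1-e^{-\gamma/k})\big]^k<\infty.
\]
The terms are asymptotic to $\gamma^ke^{-\gamma/2}$, so $\gamma_c=1$. The restriction to $[0,\gamma_c)$ in \eqref{eq:derivative} thus cannot be dropped, although \eqref{eq:GW} remains valid at every positive budget.

\section{Discussion \& Conclusion}

For input-independent clocks, the integrated identities of \cite{GW} need no restriction on alphabets, priors, or channels beyond measurability. Their different parts place different demands on the clock. The derivative formula for information requires Poisson sampling. The averaging relation requires only uniformly placed readings and thinning. Equality of one filtering loss and one smoothing loss allows still more clocks, including self-exciting ones. On finite alphabets, every nontrivial such equality singles out logarithmic loss.

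Condition (d) of Theorem~\ref{thm:pairs} includes the requirement that \eqref{eq:partner} define a probability law. We verified this for uniformly thinned mixed binomial clocks and for a range of Hawkes parameters. We have not found a simpler general test for it. Clocks that depend on the input or on earlier readings are outside the present results.

\appendix

\section{The clock equation and martingale rates}\label{app:martingale}

We prove that (c) and (d) of Theorem~\ref{thm:pairs} are equivalent.

\begin{proof}[Proof that (c) implies (d)]
Fix $s$ and $h$ as in (d), and a Borel set $A\subseteq[s,T)$. For $0<\varepsilon<1$ let $f=h+\varepsilon\ind_A$. Subtract \eqref{eq:clock} for $h$ from \eqref{eq:clock} for $f$. The integrals over $t<s$ cancel. After division by $\varepsilon$,
\[
\int_AL_\Phi(f_{<t})\,dt=|A|\,L_\Psi(f)-\Big(\int h\Big)\,\E\Big[\pi_h(\Psi)\,\frac{1-(1-\varepsilon)^{\Psi(A)}}\varepsilon\Big].
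\]
As $\varepsilon\downarrow0$, the fraction increases to $\Psi(A)$. Monotone and bounded convergence give
\begin{equation}\label{eq:moment}
\Big(\int h\Big)\,\E[\pi_h(\Psi)\Psi(A)]=|A|\,\big(L_\Psi(h)-L_\Phi(h)\big).
\end{equation}
In particular, the expectation on the left is finite.

For $B\in\cB$, choose $h=\frac12(1+\ind_B)\ind_{(0,s)}$. Then
\[
\pi_h(\Psi)=2^{-\#\Psi_{<s}}\,\ind\{\Psi_{<s}\cap B=\varnothing\}.
\]
Define measures on $\Omega$ by
\[
\nu_A(\,\cdot\,)=\E\big[2^{-\#\Psi_{<s}}\,\Psi(A);\ \Psi_{<s}\in\cdot\,\big].
\]
By \eqref{eq:moment}, they are finite and satisfy $\nu_A=\frac{|A|}{T-s}\nu_{[s,T)}$ on void events. Lemma~\ref{lem:void} extends this equality to all events. Dividing by the positive weight $2^{-\#\Psi_{<s}}$ gives \eqref{eq:rate} with
\[
\lambda_s=\frac{\E[\Psi([s,T))\,|\,\Psi_{<s}]}{T-s}.
\]
This variable is almost surely finite because $\nu_{[s,T)}$ is finite. Equation~\eqref{eq:moment} with $A=[s,T)$ is now \eqref{eq:partner}.
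\end{proof}

\begin{proof}[Proof that (d) implies (c)]
By bounded convergence it suffices to treat strictly positive $f$. Put
\[
m(s)=\int_0^sf(t)\,dt,\qquad \ell_\Phi(s)=L_\Phi(f_{<s}),\qquad \ell_\Psi(s)=L_\Psi(f_{<s}).
\]
Both $\ell_\Phi$ and $\ell_\Psi$ are left-continuous. By \eqref{eq:partner},
\[
d(s):=\E[\pi_f(\Psi_{<s})\lambda_s]=\frac{\ell_\Psi(s)-\ell_\Phi(s)}{m(s)}.
\]
Thus $d$ is left-continuous, and it is bounded on $[\varepsilon,T)$ for each $\varepsilon>0$.

For $\varepsilon<v\le T$, telescoping the product gives
\[
\ell_\Psi(\varepsilon)-\ell_\Psi(v)=\E\sum_{x\in\Psi\cap[\varepsilon,v)}f(x)\,\pi_f(\Psi_{<x}).
\]
Divide $[\varepsilon,v)$ into $n$ equal half-open cells, and let $[x]_n$ be the left endpoint of the cell containing $x$. Applying \eqref{eq:rate} in each cell gives
\[
\E\sum_{x\in\Psi\cap[\varepsilon,v)}f(x)\,\pi_f(\Psi_{<[x]_n})=\int_\varepsilon^vf(t)\,d([t]_n)\,dt.
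\]
Because $\Psi$ is finite, the random sum here equals the preceding one for all large $n$. It is bounded by $\pi_f(\Psi_{<\varepsilon})\Psi([\varepsilon,v))$, whose mean is $(v-\varepsilon)d(\varepsilon)<\infty$. On the right, $d([t]_n)\to d(t)$ boundedly. Therefore
\[
\ell_\Psi(\varepsilon)-\ell_\Psi(v)=\int_\varepsilon^vf(t)\,d(t)\,dt.
\]
So $\ell_\Psi$ is absolutely continuous on $[\varepsilon,T]$, and almost everywhere
\[
(m\,\ell_\Psi)'=f\,\ell_\Psi-m\,f\,d=f\,\ell_\Phi.
\]
Integrating over $[\varepsilon,T]$ and letting $\varepsilon\downarrow0$ proves \eqref{eq:clock}.
\end{proof}

\section{Solution of the averaging equation}\label{app:family}

We complete the proof of Theorem~\ref{thm:family}, starting from \eqref{eq:familyclock}.

\paragraph{Trading budget for horizon.}
Fix a Borel function $f:(0,T)\to(0,1]$. The map $m(s)=\int_0^sf(t)\,dt$ is continuous and strictly increasing. Define
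\[
u(\gamma,m(s))=L_\gamma(f_{<s}),\qquad 0<s\le T.
\]
The function $u$ is measurable, takes values in $[0,1]$, and is left-continuous in its second argument. Applying \eqref{eq:familyclock} to $f_{<s}$ and changing variables gives
\begin{equation}\label{eq:twoaverages}
\frac1y\int_0^yu(\gamma,y')\,dy'=\frac1\gamma\int_0^\gamma u(\alpha,y)\,d\alpha=:a(\gamma,y)
\end{equation}
for $0<\gamma<\Gamma$ and $0<y\le m(T)$. The first expression is locally Lipschitz in $y$, uniformly in $\gamma$. The second is locally Lipschitz in $\gamma$, uniformly in $y$. Hence $a$ is continuous.

Let $K(\gamma,y)=\int_0^\gamma\int_0^yu(\alpha,y')\,dy'\,d\alpha$. By \eqref{eq:twoaverages} and Fubini's theorem,
\[
K(\gamma,y)=y\int_0^\gamma a(\alpha,y)\,d\alpha=\gamma\int_0^ya(\gamma,y')\,dy'.
\]
Thus $K$ is continuously differentiable in the open rectangle, with $\partial_\gamma K=ya$ and $\partial_yK=\gamma a$. It follows that $\gamma\,\partial_\gamma K=y\,\partial_yK$.

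Each hyperbola $\gamma y=c$ meets the rectangle in a connected arc, along which $K$ is therefore constant. So $K=k(\gamma y)$ for a continuously differentiable $k$, and $a(\gamma,y)=k'(\gamma y)$. By continuity the last equality also holds at $y=m(T)$. Consequently,
\[
\int_0^yu(\gamma,y')\,dy'=y\,k'(\gamma y).
\]
Taking left derivatives in $y$ shows that $u(\gamma,y)$ is the left derivative of $c\mapsto ck'(c)$ at $c=\gamma y$. We have proved that
\begin{equation}\label{eq:scaling}
L_\gamma(f_{<s})=L_{\gamma'}(f_{<s'})\qquad\text{whenever }\gamma\,m(s)=\gamma'\,m(s'),
\end{equation}
for $\gamma,\gamma'\in(0,\Gamma)$ and $s,s'\in(0,T]$.

\paragraph{Each clock is mixed binomial.}
Fix $\gamma<\Gamma$ and $\varepsilon\in(0,T)$. Let $g:[\varepsilon,T)\to(0,1]$ be Borel with integral $c$, and extend it by zero to $(0,T)$. Put $f_\theta=\ind_{(0,\varepsilon)}+\theta g$. For all sufficiently small $\theta>0$, the budget $\gamma'=\gamma(1+\theta c/\varepsilon)$ is below $\Gamma$. Equation~\eqref{eq:scaling} for $f_\theta$, with $s=T$ and $s'=\varepsilon$, gives
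\[
L_\gamma(f_\theta)=L_{\gamma'}(\ind_{(0,\varepsilon)}).
\]
The right side depends on $g$ only through $c$.

For complex $\theta$ with $|\theta-1|<1$,
\[
|1-\theta g(x)|=\big|(1-g(x))+g(x)(1-\theta)\big|\le1.
\]
Hence $\theta\mapsto L_\gamma(f_\theta)$ is an expectation of uniformly bounded polynomials and is holomorphic on this disc. If two choices of $g$ have the same integral, their holomorphic functions agree on a small real interval, and so also at $\theta=1$.

Now fix a strictly positive $f$. Take for these two choices the restriction of $f$ to $[\varepsilon,T)$ and the constant with the same integral. Let $\varepsilon\downarrow0$. Since $\Phi_\gamma$ is a finite subset of the open interval, bounded convergence gives
\[
L_\gamma(f)=\E\Big(1-\frac1T\int f\Big)^{N_\gamma},\qquad N_\gamma=\#\Phi_\gamma.
\]
Thus $\Phi_\gamma$ is mixed binomial.

\paragraph{Lower budgets are thinnings.}
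Let $\alpha<\gamma$. Apply \eqref{eq:scaling} to the constant $f=\theta\in(0,1]$, with $s=T\alpha/\gamma$, $\gamma'=\alpha$, and $s'=T$. This gives
\begin{equation}\label{eq:pgf}
\E(1-\theta\alpha/\gamma)^{N_\gamma}=\E(1-\theta)^{N_\alpha}.
\end{equation}
So $N_\alpha$ has the law of the $(\alpha/\gamma)$-thinning of $N_\gamma$, which proves (iii).

\paragraph{Unbounded budgets.}
Let $\Gamma=\infty$. By \eqref{eq:pgf}, the value $\varphi(c)=\E(1-c/\gamma)^{N_\gamma}$ does not depend on the choice of $\gamma>c$. Termwise differentiation shows that $(-1)^n\varphi^{(n)}\ge0$ on $(0,\infty)$ for all $n$, and $\varphi(0+)=1$. By Bernstein's theorem, such a function is the Laplace transform of a probability law on $[0,\infty)$. Write $\varphi(c)=\E\,e^{-cT\Lambda}$. Then
\[
L_\gamma(f)=\varphi\Big(\frac\gamma T\int f\Big)=\E\exp\Big(-\gamma\Lambda\int f\Big)
\]
whenever $0<\int f<T$, and for the remaining $f$ by bounded convergence. This is the generating functional of a Poisson clock with random rate $\gamma\Lambda$. \qed

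\end{document}
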